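# Phase Transitions for the Slater Condition in Sampled Budget Allocation with Multivariate Second Order Stochastic Dominance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a sampled budget allocation problem with a multivariate second order stochastic dominance constraint satisfies the Slater condition. There are $n$ projects, a fixed number $m\ge2$ of criteria, and $N$ scenarios with $\log N=o(n)$. The rewards are independent and identically distributed, their density has a Gaussian upper bound, and the benchmark is the equal allocation. For positive linear dominance there is a sharp threshold at a constant multiple of $(\log N)^{(m+1)/2}$ projects. With probability tending to one, the benchmark is the only feasible point below the threshold, and the Slater condition holds above it. The constant depends on the reward distribution only through its covariance matrix. For expected utility dominance with $m\ge3$, the transition takes place at the order $N^{1-2/m}$. The two standard multivariate constraints therefore need exponentially different sample sizes to recover the same feasible set.

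**AMS Classification:** 90C15, 60D05 and 60E15

**Keywords:** Multivariate stochastic dominance, Slater constraint qualification, sample average approximation, phase transition, statistical dimension

## 1 Introduction

A second order dominance constraint asks that every risk averse agent prefer a random outcome to a benchmark. Optimization under such constraints goes back to Dentcheva and Ruszczyński [7], and two versions are in use for vector outcomes. *Positive linear dominance* [8, 12] compares all nonnegative weighted sums of the criteria. *Utility dominance* compares the expectations of all nondecreasing concave functions, and Armbruster and Luedtke [2] showed that it leads to a linear program. The second relation implies the first. For recent work on the failure of the converse, see [11, 18].

In computations the constraint is imposed on a sample. Hu et al. [13] analyzed this approximation with a tolerance added to the constraints. Meskarian, Fliege and Xu [16] work without a tolerance. They observed that the usual shortfall inequalities never satisfy the Slater condition, found an equivalent system which can satisfy it, and based an exact penalty method on that system. They gave a sufficient condition for the Slater property and remarked that its strength depends mostly on the benchmark. They then compared their method with the linear program of [2] on sampled budget allocation problems. This raises two questions. When does a sampled problem actually satisfy the Slater condition? And do the two dominance relations lead to even roughly the same sampled problem?

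We answer both questions for the budget allocation model with independent, identically distributed projects and the equal allocation as benchmark. Under the true distribution the benchmark is then the only feasible point for both relations, so every Slater point is created by the sample. For a fixed number $m\ge2$ of criteria, a reward density with a Gaussian upper bound, and $\log N=o(n)$, our contributions are the following.

- For positive linear dominance we prove a sharp threshold at $n\sim\text{const}\cdot(\log N)^{(m+1)/2}$. The constant is a solid angle, determined by the covariance of the criteria, times a number that depends only on $m$.

- For utility dominance with $m\ge3$ we locate the transition at the order $N^{1-2/m}$. Between the two thresholds, one sampled problem has a Slater point while the other has a single feasible point. For $m=2$ we show that the transition is polylogarithmic, without determining its order.

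The closest earlier results concern one criterion. There the first order test of efficiency, due to Post [20], amounts to asking whether the convex hull of a random walk contains the origin. After work of Eldan [9] and of Tikhomirov and Youssef [23], Kabluchko, Vysotsky and Zaporozhets [14] computed this probability for symmetric steps and found a transition at dimension $\frac12\log N$. Their formula comes from reflection arrangements. With several criteria the walk becomes a random field indexed by halfspaces, and that structure is lost.

We use Gordon's inequality [10] and the statistical dimension of Amelunxen et al. [1], which turn such questions for Gaussian matrices into the computation of one number. Our work lies in computing this number for the two dominance cones and in removing the Gaussian assumption. The universality theorem of Oymak and Tropp [17] does not cover our setting, since the entries are dependent and the statistical dimension is a vanishing fraction of the ambient dimension. The parabolic scaling of Section 3 is familiar from Gaussian polytopes [5].

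Section 2 formulates the problem and states the theorems. Section 3 treats positive linear dominance, Section 4 treats utility dominance, and Section 5 concludes. Three technical lemmas are proved in the Appendix.

## 2 Problem formulation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\mathbf 1$ for a vector of ones, $g$ for a standard normal vector, and $\ell=\log N$. Positive constants $c,C$ may change from line to line and may depend on $m$ and the reward distribution. "With high probability" (w.h.p.) means with probability tending to one.

Project $k$ has a reward vector $R_k\in\mathbb R^m$. Let $\xi=(R_1,\dots,R_n)$ and
$$X=\{x\in\mathbb R^n_+:\mathbf 1^Tx=1\},\qquad G(x,\xi)=\sum_kx_kR_k,\qquad \bar x=\mathbf 1/n,\qquad Y(\xi)=G(\bar x,\xi).$$

**Assumption 2.1** *The number $m\ge2$ is fixed. The vectors $R_k$ are independent and have a common fixed density bounded by $Ce^{-c\|z\|^2}$. Moreover, $N\to\infty$ and $n/\log N\to\infty$.*

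This covers nondegenerate normal laws and all bounded densities with bounded support. Let $\Sigma$ be the covariance matrix of $R_k$.

**Definition 2.1** *For $z,z'\in(\mathbb R^m)^N$, write $z\succeq^{\rm ut}z'$ if $\sum_iu(z_i)\ge\sum_iu(z_i')$ for all nondecreasing concave $u:\mathbb R^m\to\mathbb R$. Write $z\succeq^{\rm lin}z'$ if this holds for the functions $u(z)=-(\eta-\nu^Tz)_+$, where $\eta\in\mathbb R$, $\nu\ge0$ and $\mathbf 1^T\nu=1$.*

Given independent scenarios $\xi^1,\dots,\xi^N$, the sampled problem optimizes an objective over
$$\{x\in X:\ (G(x,\xi^i))_i\succeq(Y(\xi^i))_i\}.\tag{2.1}$$
This is the model of [16, Section 4.2] with identical projects and without lowering the benchmark. If $x\neq\bar x$, then $\nu^TG(x,\xi)$ has the same mean as $\nu^TY(\xi)$ and a larger variance. Hence the true feasible set is $\{\bar x\}$.

For either relation we consider two disjoint events:

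- $\mathsf{Iso}$: the set (2.1) equals $\{\bar x\}$.
- $\mathsf{Slater}$: there are $x\in X$ and $\epsilon>0$ with $(G(x,\xi^i)-\epsilon\mathbf 1)_i\succeq(Y(\xi^i))_i$.

The event $\mathsf{Slater}^{\rm lin}$ is exactly the Slater condition for the system $\psi_j(x,\nu)\le0$ of [16, (2.13)]. Indeed, that system is equivalent to dominance, and subtracting $\epsilon\mathbf 1$ from $G$ raises each $\psi_j$ by an amount between $\epsilon/N$ and $\epsilon$.

### 2.1 The thresholds

For $(v,s)\in\mathbb R^{m-1}\times\mathbb R$ and $x,x'\in\mathbb R^m$, put
$$\varphi(v,s)=(2\pi)^{-(m-1)/4}e^{-s/2}\,1_{\{s\ge\|v\|^2/2\}},\qquad K(x,x')=\int\varphi(z-x)\varphi(z-x')\,dz .$$
The kernel $K$ is positive and stationary, $K(x,x)=1$, and $1-K(x,x')\le C\|x-x'\|$. Let $Z$ be the continuous centered Gaussian field with covariance $K$. Define
$$\gamma(L)=\mathbb E\sup_\lambda\Big\{2\int Z\,d\lambda-\iint K\,d\lambda\,d\lambda\Big\},\qquad c_m=\lim_{L\to\infty}\gamma(L)/L^m,$$
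where $\lambda$ ranges over the finite nonnegative measures on $[0,L]^m$.

Since $K>0$, we have $\gamma(L)<\infty$ and $\gamma(L')\le\lceil L'/L\rceil^m\gamma(L)$. So the limit exists and is finite. Testing with multiples of $1_{\{Z>0\}}dx$, and using $\int K(0,x)\,dx=4(8\pi)^{(m-1)/2}$, gives $c_m\ge(8\pi)^{-(m+1)/2}$.

Let $\mathcal P=\Sigma^{1/2}\mathbb R^m_+$, let $\Omega$ be the set of unit vectors in $\mathcal P$, and let $|\Omega|$ be its surface area. Set
$$n^*=\frac{c_m\,|\Omega|}{m+1}\,(2\log N)^{(m+1)/2}.$$

**Theorem 2.1** *Let Assumption 2.1 hold.*

*(i) If $\limsup n/n^*<1$, then $\mathsf{Iso}^{\rm lin}$ holds w.h.p.*

*(ii) If $\liminf n/n^*>1$, then $\mathsf{Slater}^{\rm lin}$ holds w.h.p.*

**Theorem 2.2** *Let Assumption 2.1 hold.*

*(i) If $m\ge3$ and $n/N^{1-2/m}\to0$, then $\mathsf{Iso}^{\rm ut}$ holds w.h.p.*

*(ii) If $m\ge3$ and $n/N^{1-2/m}\to\infty$, or if $m=2$ and $n/(\log N)^4\to\infty$, then $\mathsf{Slater}^{\rm ut}$ holds w.h.p.*

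Thus, for $m\ge3$, exact recovery of the true feasible set takes $\exp(\Theta(n^{2/(m+1)}))$ scenarios under positive linear dominance. Under utility dominance it takes on the order of $n^{m/(m-2)}$. For $m=2$, note that $\mathsf{Iso}^{\rm lin}$ implies $\mathsf{Iso}^{\rm ut}$, so Theorem 2.1(i) supplies a lower bound.

### 2.2 A conic reformulation

Let $R_k^i$ be the reward of project $k$ in scenario $i$. We pass to standardized losses
$$A_{ik}=-\Sigma^{-1/2}(R_k^i-\mathbb ER_1),\qquad A_i=(A_{i1},\dots,A_{in}),\qquad y_i=n^{-1/2}A_i\mathbf 1,\qquad\mathbf y=(y_i)_i .$$
Let $E=\mathbf 1^\perp\subset\mathbb R^n$. For $d\in E$, the allocation $\bar x+d/\sqrt n$ has standardized loss $y_i+A_id$. Define $T:(\mathbb R^m)^N\to E$ by $\langle Tf,d\rangle=\sum_if_i^TA_id$.

A *generator* is a unit vector $a=\theta 1_J/\sqrt{|J|}\in(\mathbb R^m)^N$, where $\theta\in\Omega$, $J\neq\emptyset$, and $\theta^Ty_i\ge\theta^Ty_j$ whenever $i\in J$ and $j\notin J$. Let $\mathcal C^{\rm lin}$ be the convex cone spanned by the generators, and let
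$$\mathcal C^{\rm ut}=\{f\in\mathcal P^N:\ f_i\in\partial\phi(y_i)\text{ for all }i,\text{ for some convex }\phi:\mathbb R^m\to\mathbb R\}.$$
Fix a unit vector $e$ with $\kappa=\min_{\theta\in\Omega}e^T\theta>0$.

**Lemma 2.1** *Let $\mathcal C$ be either cone. If each nonzero $d\in E$ has $\langle Tf,d\rangle>0$ for some $f\in\mathcal C$, then $\mathsf{Iso}$ holds. If $Tf\ne0$ for all nonzero $f\in\mathcal C$, then $\mathsf{Slater}$ holds.*

**Proof.** Let $\mathcal K$ be the closed convex set of standardized losses whose rewards dominate the benchmark. It contains $\mathbf y$ and has interior points. We claim that $\mathcal C$ is its normal cone at $\mathbf y$.

In the linear case, $\mathcal K$ is defined by the inequalities
$$\sum_{i\in J}\theta^Tz_i\le\max_{|J'|=|J|}\sum_{i\in J'}\theta^Ty_i,\qquad\theta\in\Omega,\ J\neq\emptyset.$$
This compact system is strictly feasible at $(y_i-e)_i$, and its active normals at $\mathbf y$ are multiples of the generators.

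In the utility case, $\mathcal K$ is the convex hull of the permutations of $\mathbf y$, minus $(\Sigma^{-1/2}\mathbb R^m_+)^N$; see [2]. So $f$ is normal exactly when $f\in\mathcal P^N$ and the pairs $(y_i,f_i)$ are cyclically monotone. This means $f\in\mathcal C^{\rm ut}$ [22, Theorem 24.8].

The first assertion follows. For the second, if the affine space $\mathbf y+T^*E$ missed the interior of $\mathcal K$, separation would give a nonzero $f\in\mathcal C$ with $Tf=0$. So it meets the interior. By convexity it does so arbitrarily close to $\mathbf y$, hence at an allocation in $X$. ∎

**Remark 1** The lemma, and with it both theorems, remains true for a nonlinear $G$ with concave components that has the same value and derivative at $\bar x$. Such a $G$ lies below its linearization and agrees with it to first order.

### 2.3 Probabilistic tools

The statistical dimension of a closed convex cone $\mathcal C$, with projection $\Pi_{\mathcal C}$, is
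$$\delta(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}g\|^2=\mathbb E\sup_{f\in\mathcal C,\|f\|\le1}\langle g,f\rangle^2=\mathbb E\sup_{f\in\mathcal C}\{2\langle g,f\rangle-\|f\|^2\}.$$
These expectations are over $g$ only. If every $f\in\mathcal C$ is a sum of elements $f^k\in\mathcal C_k$ with $\sum_k\|f^k\|^2\le B\|f\|^2$, then the Cauchy–Schwarz inequality gives
$$\delta(\mathcal C)\le B\sum_k\delta(\mathcal C_k).\tag{2.2}$$

We also use the following known facts. Here $\|\cdot\|_{\psi_2}$ is the subgaussian norm.

**(F1)** [1] The statistical dimensions of a cone and of its dual add up to the ambient dimension. If $w$ is the expected supremum of $\langle g,f\rangle$ over the unit vectors of a nonzero cone, then $w^2\le\delta\le w^2+1$.

**(F2)** (Gordon [10], with Gaussian concentration.) Let $\Gamma$ be a standard Gaussian matrix and $\mathcal C,\mathcal D$ nonzero closed convex cones. With probability at least $1-e^{-u^2/2}$,
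$$\min_{f\in\mathcal C,\|f\|=1}\ \max_{d\in\mathcal D,\|d\|=1}\langle\Gamma f,d\rangle\ge\sqrt{\delta(\mathcal D)}-\sqrt{\delta(\mathcal C)}-1-u .$$

**(F3)** (Talagrand; see [24, Section 8.6].) If a centered process satisfies $\|V_f-V_{f'}\|_{\psi_2}\le\|f-f'\|$, then $\mathbb E\sup_fV_f\le C\,\mathbb E\sup_f\langle g,f\rangle$.

**(F4)** (Yurinskii; see [19, Chapter 10].) A sum of independent centered vectors $V_i\in\mathbb R^k$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3\eta$ with probability at most $CB(1+|\log B|/k)$. Here $B=k\eta^{-3}\sum_i\mathbb E\|V_i\|^3$.

**(F5)** ([24, Section 8.3], [3, Section 5].) The indicators of a class of sets of bounded VC dimension have $\zeta$-covering numbers at most $(C/\zeta)^C$ in $L^2$ of any probability measure. For $N$ independent points with law $\mu$, w.h.p. every set $H$ of the class contains $N\mu(H)+O(\sqrt{N\mu(H)\ell}+\ell)$ points.

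Let $\Lambda^*$ be the conjugate of the logarithmic moment generating function $\Lambda$ of $A_{11}$, and put $I(y)=n\Lambda^*(y/\sqrt n)$. Let $\mathbb B$ be the centered ball of radius $C_0\sqrt\ell$, where $C_0\ge10$ is so large that $P(y_1\notin\mathbb B)\le N^{-2}$.

**Lemma 2.2** *We have $I(0)=0$ and $\nabla I(0)=0$, and the following hold uniformly in $y\in\mathbb B$.*

*(i) $\nabla^2I(y)=\mathrm{Id}+o(1)$, and $y_i$ has density $(1+o(1))(2\pi)^{-m/2}e^{-I(y)}$.*

*(ii) Given $y_i=y$, the vectors $A_id$, $d\in E$, are centered, and $\mathbb E(A_id)(A_id')^T=\langle d,d'\rangle\Sigma_y$ with $\Sigma_y=\mathrm{Id}+o(1)$. Moreover, $\|\sum_kb_k^TA_{ik}\|_{\psi_2}^2\le C\sum_k\|b_k\|^2$ whenever $\sum_kb_k=0$.*

By (i), w.h.p. all $y_i$ lie in $\{y\in\mathbb B:I(y)\le2\ell\}$. From now on we condition on this event, which keeps the scenarios independent. We write $\mu$ for the resulting law of $y_i$ and $q$ for its density.

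**Lemma 2.3** *Let $\mathcal C$ be a closed convex cone determined by $\mathbf y$, let $\delta=\delta(\mathcal C)$, and let $0<\varepsilon<1$. With probability at least $1-\varepsilon-o(1)$, all unit vectors $f\in\mathcal C$ satisfy*
$$c\sqrt n-C\varepsilon^{-1}\sqrt\delta\le\|Tf\|\le C\varepsilon^{-1}(\sqrt n+\sqrt\delta),$$
*and, for $h$ standard normal in $E$,*
$$\mathbb E_h\sup_{f\in\mathcal C,\|f\|\le1}\langle h,Tf\rangle\le C\varepsilon^{-1}\sqrt{n\delta}.$$

Both lemmas are proved in the Appendix.

## 3 Positive linear dominance

We first show that $\delta(\mathcal C^{\rm lin})\sim n^*$. We then show that $T$ has the same threshold as a Gaussian matrix.

### 3.1 Halfspaces and cells

Fix a large integer $t_0$. For $\theta\in\Omega$ and $t_0\le t\le2\ell+1$, let $y(\theta,t)$ maximize $\theta^Ty$ over $\{y\in\mathbb B:I(y)\le t\}$, and put
$$H(\theta,t)=\{y:\theta^Ty\ge\theta^Ty(\theta,t)\}.$$
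The gradient of $I$ at $y(\theta,t)$ is $r\theta$, where $r=(1+o(1))\sqrt{2t}$. Introduce local coordinates by $y=y(\theta,t)+v+(s/r)\theta$ with $v\perp\theta$. On $\mathbb B$, Taylor's formula gives
$$I(y)=t+s+(1+o(1))\tfrac12(\|v\|^2+s^2/r^2),\qquad dy=r^{-1}dv\,ds.\tag{3.1}$$
If $\theta'$ is the direction of $\theta+w/r$, where $w\perp\theta$, and if $\tau\ge0$, then
$$H(\theta',t+\tau)=\{s+w^Tv\ge b\},\qquad b=\max\{s+w^Tv:I\le t+\tau\}\in[0,\tau+\|w\|^2].\tag{3.2}$$
For two halfspaces put $\rho(H,H')=\mu(H\cap H')/\sqrt{\mu(H)\mu(H')}$.

**Lemma 3.1** *Let $t_0\le t\le t'\le\ell$.*

*(i) $\mu(H(\theta,t))$ is of exact order $e^{-t}/\sqrt t$.*

*(ii) $\rho(H(\theta,t),H(\theta',t'))\le Ce^{-c\Delta}$, where $\Delta=t'-t+\sqrt t\,\|\theta-\theta'\|$.*

*(iii) Let $H_x$ be the halfspace (3.2) with $x=(w,\tau)$. If $t\to\infty$, then $\rho(H_x,H_{x'})=K(x,x')+o(1)$, uniformly for bounded $x,x'$.*

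**Proof.** Part (i). Integrate $e^{-I}$ over $\{s\ge0\}$, using (3.1).

Part (ii). Call the halfspaces $H$ and $H'$, and use the coordinates of $H$. By (3.1), the set $\{I\le t\}$ contains the ball with center $y(\theta,t)-r\theta/2$ and radius $r/2$. Hence $\theta'^T(y-y(\theta,t))\ge r\|\theta-\theta'\|^2/4$ on $H'$.

Put $\varrho=r\|\theta-\theta'\|$. On $H\cap H'$ we then have $s\ge0$ and $s+\varrho\|v\|\ge\varrho^2/4$. So $s\ge\varrho^2/8$ or $\|v\|\ge\varrho/8$, and (3.1) gives $\mu(H\cap H')\le Ce^{-c\varrho^2}\mu(H)$. Multiply the $1/4$ power of this inequality by the $3/4$ power of $\mu(H\cap H')\le\mu(H')$, and apply (i).

Part (iii). As $r\to\infty$, (3.1) gives $b\to\tau+\|w\|^2/2$. The rescaled density tends to $e^{-s-\|v\|^2/2}$. It is dominated by $Ce^{-s-\|v\|^2/4}$, which is integrable on $\{s\ge-C\|v\|\}$. The substitution $s'=s+\|v\|^2/2$ turns the limiting measure into $e^{-s'}dv\,ds'$ and the limiting halfspace into $\{s'\ge\tau+\|v-w\|^2/2\}$. The normalized overlap of two such sets is $K$. ∎

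A generator $\theta1_J/\sqrt{|J|}$ has *label* $(\theta,t)$ and *level* $t$ if $J$ lies between the index sets of the sample points in the open and the closed halfspace $H(\theta,t)$. Labels need not be unique.

For each integer $j\in[t_0,2\ell]$ choose a maximal $j^{-1/2}$-separated subset of $\Omega$. Each of its $O(j^{(m-1)/2})$ points $\theta_0$ defines a *cell* of level $j$. It consists of the generators having a label with $\|\theta-\theta_0\|\le j^{-1/2}$ and $j\le t\le j+1$. One further cell, the *bulk*, consists of the generators with $\min_{i\in J}\theta^Ty_i\le\theta^Ty(\theta,t_0)$, to which we assign level $0$. Every generator belongs to a cell.

For a cell, let $U$ be the union of its sets $J$, and let $\beta=|U|/\min|J|$, with $\beta=0$ if the cell is empty.

**Lemma 3.2**

*(i) A cell of level $j\ge t_0$ has $\mathbb E\beta^2\le C\min(1,Ne^{-j})$. The bulk has $\beta\le C$ w.h.p.*

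*(ii) The generators of a nonempty cell have $\zeta$-covering number at most $(C\beta/\zeta)^C$, for $\zeta\le1$.*

*(iii) Fix a family of cells. The cone it spans has $\delta\le C\sum\beta^2$. Every nonnegative combination $f=\sum_a\lambda_aa$ of its generators satisfies*
$$\sum_a\lambda_a\le C\Big(\sum\beta\Big)^{1/2}\|f\|.\tag{3.3}$$

**Proof.** Part (i). In the coordinates at $(\theta_0,j)$, the halfspaces of the cell have $\|w\|\le2$ and $0\le b\le5$. They are contained in $U_0=\{s\ge-2\|v\|\}$, and their interiors contain $V_0=\{7\le s\le8,\ \|v\|\le1\}$. By (3.1), $\mu(U_0)\le Ce^{-j}$, and $\mu(V_0)\ge c\mu(U_0)$ when $j\le\ell$.

Given that $U_0$ contains $k$ points, the number in $V_0$ is binomial with parameters $k$ and $\mu(V_0)/\mu(U_0)$. This gives $\mathbb E\beta^2\le C$ for $j\le\ell$. For $j>\ell$, use $\beta\le k$. In the bulk, (F5) gives $|J|\ge cN$ w.h.p.

Part (ii). Almost surely no hyperplane contains more than $m$ sample points. So the sets $J$ have bounded VC dimension. Apply (F5) to the uniform measure on $U$, and take a net in $\theta$.

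Part (iii). For any $f^k\in\mathcal P^N$, projecting on $e$ in each scenario gives
$$\Big\|\sum_kf^k\Big\|^2\ge\kappa^2\sum_k\|f^k\|^2.\tag{3.4}$$
Within one cell,
$$\sqrt{|U|}\,\|f\|\ge\sum_ie^Tf_i\ge\kappa\sqrt{\min|J|}\sum_a\lambda_a .$$
Together with (3.4) and Cauchy–Schwarz, this proves (3.3). By (ii) and Dudley's entropy bound, $\mathbb E_g\sup_a\langle g,a\rangle^2\le C\beta$ in one cell. So that cell spans a cone with $\delta\le C\beta^2$. Now apply (2.2) and (3.4). ∎

Fix $0<\epsilon<1/4$. The following statements hold w.h.p., by Lemmas 3.1 and 3.2, Markov's and Chernoff's inequalities, and (F5) for intersections of two halfspaces. First,
$$\sum_{\text{all cells}}\beta\le\ell^m,\qquad |J|=N^{(1-t/\ell)_++o(1)}\ \text{ uniformly over generators of level }t.\tag{3.5}$$
Second, at levels between $t_0$ and $(1-\epsilon/2)\ell$, all cells have $\beta\le C$, and generators with halfspaces $H,H'$ satisfy
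$$\langle a,a'\rangle=\theta^T\theta'\,\rho(H,H')+O(N^{-c(\epsilon)}).\tag{3.6}$$

### 3.2 The statistical dimension

Let $\mathcal C^+_b$ and $\mathcal C^-_b$ be the cones spanned by the generators with $|J|\ge N^b$ and $|J|<N^b$, respectively.

**Proposition 3.1** *We have $\delta(\mathcal C^{\rm lin})/n^*\to1$ in probability. For fixed small $b>0$, w.h.p. $\delta(\mathcal C_b^+)\ge(1-Cb)n^*$. Also $\delta(\mathcal C_b^-)\le C\varepsilon^{-1}bn^*$ with probability at least $1-\varepsilon-o(1)$.*

**Proof.** Lemma 3.2 shows that the cells of level below $\epsilon\ell$ or above $(1-\epsilon)\ell$, apart from the bulk, satisfy
$$\mathbb E\sum\beta^2\le(C\epsilon+o(1))n^*.\tag{3.7}$$
The last assertion follows from (3.7), (3.5) and Markov's inequality. For the other two we work on the event where (3.5) and (3.6) hold.

*Step 1. Blocks.* Fix a large $L$. A *block* based at $(\theta,t)$ is the set of labels in (3.2) with $(w,\tau)\in[0,L]^m$, for some orthonormal basis of $\theta^\perp$. We pack blocks into $\Omega\times[\epsilon\ell,(1-\epsilon)\ell]$ as follows.

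Space the base levels by $L+\sqrt L$. At each base level $t$, cut $\Omega$ into patches of diameter of order $\ell^{-1/4}$. After dilation by $\sqrt{2t}$, these patches become large and asymptotically flat. Put a cubic grid of spacing $L+\sqrt L$ in each patch, discarding the cubes near its boundary.

Distinct blocks are then at distance $\Delta\ge c\sqrt L$. The unused labels in this range meet at most $(CL^{-1/2}+o(1))n^*$ cells. The number of blocks is
$$\frac{(1+o(1))|\Omega|}{(L+\sqrt L)^m}\int_{\epsilon\ell}^{(1-\epsilon)\ell}(2t)^{(m-1)/2}dt=\frac{(1-O(\epsilon)+o(1))\,n^*}{c_m(L+\sqrt L)^m}.\tag{3.8}$$
Let $\mathcal C_k$, $k\ge1$, be the cone spanned by the generators with a label in block $k$.

*Step 2. Uniformly in $k$, $\delta(\mathcal C_k)\to\gamma(L)$.* By (3.6) and Lemma 3.1(iii), generators of one block with coordinates $x,x'$ satisfy $\langle a,a'\rangle=K(x,x')+o(1)$. Optimizing over the total mass gives
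$$\delta(\mathcal C_k)=\mathbb E_g\sup_\lambda\frac{\big(\int\langle g,a\rangle\,d\lambda\big)_+^2}{\iint\langle a,a'\rangle\,d\lambda\,d\lambda},$$
where $\lambda$ ranges over probability measures on these generators. The same formula with $Z$ and $K$ gives $\gamma(L)$. The denominators are bounded below, because $K$ is positive on the cube.

Choose a finite $\zeta$-net of the cube and one generator for each net point. When $\lambda$ is restricted to the net, the first expression converges to the second, because the covariance matrices converge. Rounding to the net moves each generator by at most $C\sqrt\zeta+o(1)$. By Lemma 3.2(ii) and Dudley's bound, the largest resulting change in $\langle g,a\rangle$ tends to zero in $L^2$ as $N\to\infty$ and then $\zeta\to0$. The same holds for $Z$. This proves the claim.

*Step 3. Lower bound.* Put $f^k=\Pi_{\mathcal C_k}g$. By (3.5), $\sum_kf^k\in\mathcal C^+_{\epsilon/2}$. Hence
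$$\delta(\mathcal C^+_{\epsilon/2})\ge\sum_k\delta(\mathcal C_k)-\sum_{k\ne k'}\mathbb E_g\langle f^k,f^{k'}\rangle .$$
A block meets $O(L^m)$ cells. Let $\Delta_{kk'}$ be the distance between two blocks. Then (3.3), (3.6) and Lemma 3.1(ii) give
$$\langle f^k,f^{k'}\rangle\le CL^m\big(e^{-c\Delta_{kk'}}+N^{-c(\epsilon)}\big)\|f^k\|\,\|f^{k'}\|.$$
For each $k$, the coefficients sum over $k'\neq k$ to at most $CL^me^{-c\sqrt L}+o(1)$. Here the constants may depend on $\epsilon$ but not on $L$. Step 2 and (3.8), with $L$ large, now give $\delta(\mathcal C^+_{\epsilon/2})\ge(1-C\epsilon)n^*$.

*Step 4. Upper bound.* We claim that $\langle a,a'\rangle\ge-Ce^{-c\sqrt\ell}$ whenever $a$ belongs to a block and $a'$ is any generator, with constants depending on $\epsilon$.

If the level of $a'$ lies outside $[\epsilon\ell/2,(1-\epsilon/2)\ell]$, then $|J|$ and $|J'|$ differ by a factor of at least $N^{\epsilon/3}$. So $|\langle a,a'\rangle|\le N^{-\epsilon/6}$. Otherwise, a negative inner product requires $\|\theta-\theta'\|>\sqrt2$, and (3.6) and Lemma 3.1(ii) prove the claim.

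Let $\mathcal C_0$ be spanned by the cells not covered by the blocks. Write $f\in\mathcal C^{\rm lin}$ as $\sum_{k\ge0}f^k$ with $f^k\in\mathcal C_k$. By the claim, (3.3) and (3.5), the cross terms in $\|f\|^2$ add up to at least $-o(1)\|f\|^2$. Hence (2.2) gives
$$\delta(\mathcal C^{\rm lin})\le(1+o(1))\sum_{k\ge0}\delta(\mathcal C_k).$$
By Lemma 3.2, (3.7) and Step 1, $\delta(\mathcal C_0)\le C\varepsilon^{-1}(\epsilon+L^{-1/2})n^*$ with probability at least $1-\varepsilon-o(1)$. Apply Step 2 and (3.8), and let $L\to\infty$ and $\epsilon\to0$. ∎

### 3.3 Removing the Gaussian assumption

On generators with large $J$ we can replace $T$ by a Gaussian map. The replacement can be chosen independent of a small set of scenarios.

**Lemma 3.3** *Let $n=O(n^*)$ and $0<b'<b<1$. Let $F$ be a set of scenarios determined by $\mathbf y$, with $|F|\le N^{b'}$ w.h.p. There is a standard Gaussian map $\Gamma:(\mathbb R^m)^N\to E$, independent of $(\mathbf y,(A_i)_{i\in F})$, such that*
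$$\frac1{\sqrt{n^*}}\sup_{f\in\mathcal C_b^+,\|f\|\le1}\|Tf-\Gamma f\|\to0\quad\text{in probability}.$$

**Proof.** Condition on $\mathbf y$, and assume (3.5) and the bound on $|F|$. Form $T'$ by replacing the $A_i$, $i\in F$, with conditionally independent copies.

Consider any $N^C$ subspaces of dimension at most $2m$. By Lemma 2.2(ii), a net argument and a union bound, w.h.p. $T$ has norm at most $C\sqrt{n+\ell}\le C\sqrt n$ on all of them. The same is true of $T'$ and of any Gaussian map with bounded covariance. There are at most $N^C$ sets $J$, so this applies to all differences of two generators and to all restrictions of generators to $F$. In particular,
$$\|(T-T')a\|\le C\sqrt n\,N^{-(b-b')/2}\quad\text{whenever }|J|\ge N^b.$$

By Lemma 3.2(ii), these generators have an $\ell^{-m}$-net $\mathcal N$ of size at most $\ell^C$. The vector $(T'a)_{a\in\mathcal N}$ has dimension at most $\ell^C$. It is a sum over scenarios of independent centered vectors, whose third moments add up to at most
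$$\ell^C\sum_{a\in\mathcal N}\sum_i\|a_i\|^3\le\ell^{C}N^{-b/2}.$$
Its covariance is that of $(\Gamma Da)_{a\in\mathcal N}$, where $D$ is block diagonal with blocks $\Sigma_{y_i}^{1/2}$. By (F4), we can construct $\Gamma$ from $T'$ and extra randomness so that the two vectors are within $\ell^{-m}$ w.h.p. This construction gives the required independence.

It follows that $\|(T-\Gamma D)a\|\le C\sqrt n\,\ell^{-m}$ for every generator of $\mathcal C_b^+$. By (3.3) and (3.5), $\|(T-\Gamma D)f\|\le C\sqrt n\,\ell^{-m/2}\|f\|$ on $\mathcal C_b^+$. Finally, (F3) gives
$$\mathbb E\sup_{f\in\mathcal C_b^+,\|f\|\le1}\|\Gamma(D-\mathrm{Id})f\|\le C\|D-\mathrm{Id}\|\Big(\sqrt n+\sqrt{\delta(\mathcal C^{\rm lin})}\Big).$$
We conclude from $\|D-\mathrm{Id}\|\to0$ and Proposition 3.1. ∎

**Proof of Theorem 2.1.** Part (i). By Proposition 3.1, we can choose $b$ so that $\sqrt{\delta(\mathcal C_b^+)}-\sqrt n\ge c\sqrt{n^*}$ w.h.p. Apply Lemma 3.3 with $F=\emptyset$, and apply (F2) to $\Gamma^*$. Then w.h.p. every unit $d\in E$ has $\langle Tf,d\rangle>0$ for some $f\in\mathcal C_b^+$. Lemma 2.1 gives $\mathsf{Iso}^{\rm lin}$.

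Part (ii). Passing to subsequences, assume $n/n^*\to\alpha\in(1,\infty]$. If $\alpha=\infty$, use Lemmas 2.1 and 2.3 and Proposition 3.1. Now let $\alpha<\infty$. Generators with small $J$ obey no central limit theorem, so we separate them from the others.

Fix $\eta>0$ with $(1-\eta)\alpha>1+\eta$, and fix $\varepsilon>0$. By Lemma 2.3 and Proposition 3.1, we can choose $b>0$ and $C_1$ so that, with probability at least $1-\varepsilon-o(1)$,
$$\|Tf\|\ge c\sqrt n\|f\|\ \text{ on }\mathcal C_b^-,\qquad\|Tf\|\le C_1\sqrt n\|f\|\ \text{ on }\mathcal C^{\rm lin},\qquad\delta(T\mathcal C_b^-)\le\eta n/2.\tag{3.9}$$
For the third inequality, note that by the first one every unit vector of $T\mathcal C_b^-$ is $Tf$ with $f\in\mathcal C_b^-$ and $\|f\|\le1/(c\sqrt n)$. The last bound of Lemma 2.3 and (F1) then apply.

Fix a large integer $M$, and put $b_j=bj/(M+1)$. For $1\le j\le M$, let $F_j$ be the union of all sets $J$ with $|J|<N^{b_j}$. A cell containing such a set has $|U|\le\beta N^{b_j}$. Hence $|F_j|\le\ell^mN^{b_j}$ by (3.5).

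Let $\mathcal D_j\subset E$ be the set of $d$ with $\langle Tf,d\rangle\ge0$ for all $f\in\mathcal C^-_{b_j}$. This cone is determined by $\mathbf y$ and $(A_i)_{i\in F_j}$. On (3.9) it has $\delta(\mathcal D_j)\ge(1-\eta)n$, by (F1).

Apply Lemma 3.3 to $\mathcal C^+_{b_{j+1}}$ with $F=F_j$, and then apply (F2) conditionally. We obtain the following on (3.9), outside an event of probability $o(1)$. Every $f^+\in\mathcal C^+_{b_{j+1}}$ admits a unit $d\in\mathcal D_j$ with $\langle Tf^+,d\rangle\ge c_1\sqrt n\|f^+\|$, where $c_1>0$ depends only on $\alpha$ and $\eta$. Therefore
$$\|T(f^-+f^+)\|\ge c_1\sqrt n\,\|f^+\|\qquad\text{for all }f^-\in\mathcal C^-_{b_j},\ f^+\in\mathcal C^+_{b_{j+1}}.\tag{3.10}$$
Since $M$ is fixed, we may assume (3.10) for all $j\le M$.

Suppose that $f\in\mathcal C^{\rm lin}$, $\|f\|=1$ and $Tf=0$. Write $f$ as a nonnegative combination of generators. By (3.4), there is a $j$ for which the part $f^0$ with $N^{b_j}\le|J|<N^{b_{j+1}}$ satisfies $\|f^0\|\le1/(\kappa\sqrt M)$. Write $f=f^-+f^0+f^+$ accordingly. Since $Tf=0$, (3.9) and (3.10) give
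$$c_1\|f^+\|\le C_1\|f^0\|,\qquad c\|f^-\|\le C_1(\|f^0\|+\|f^+\|).$$
Thus $\|f\|=O(M^{-1/2})$, with a constant independent of $M$. This is a contradiction for large $M$. Lemma 2.1 gives $\mathsf{Slater}^{\rm lin}$ with probability at least $1-\varepsilon-o(1)$, and $\varepsilon$ was arbitrary. ∎

For normal rewards, the upper half of the theorem does not require identical projects.

**Corollary 3.1** *Let the rewards be jointly normal, with arbitrary means and $\mathrm{Cov}(R_k,R_{k'})=\Psi_{kk'}\Sigma$, where $\Psi$ is positive definite and $\Sigma$ is fixed and positive definite. Let $\bar x$ be any deterministic allocation with positive entries. If $\liminf n/n^*>1$, then $\mathsf{Slater}^{\rm lin}$ holds w.h.p.*

**Proof.** Restrict to the directions $d$ with $\mathbf 1^Td=0$, $\sum_kd_k\mathbb ER_k=0$ and $\bar x^T\Psi d=0$. They form a space of dimension at least $n-m-2$. Standardize the benchmark, and give this space the inner product $d^T\Psi d'$. Then the $y_i$ are standard normal, and $T$ is a standard Gaussian map independent of them. Apply Proposition 3.1, (F2) and Lemma 2.1. ∎

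## 4 Utility dominance

The cone $\mathcal C^{\rm ut}$ is much larger than $\mathcal C^{\rm lin}$ because a convex function can be perturbed separately near most sample points. The next lemma, proved in the Appendix, limits what such perturbations can gain.

**Lemma 4.1** *Let $Q$ be a cube of side $\sigma$, and let $k\ge2$ satisfy $N\sigma^mq\le k$ on $Q$. Let*
$$W_Q=\sup\sum_{i:\,y_i\in Q}g_i^Tf_i,$$
*where the supremum is over all 1-Lipschitz convex $\phi$ and all $f_i\in\partial\phi(y_i)$. With the expectation taken over both $\mathbf y$ and $g$, we have $\mathbb EW_Q^2\le Ck^{2-2/m}$ if $m\ge3$, and $\mathbb EW_Q^2\le Ck\log^2k$ if $m=2$.*

**Proof of Theorem 2.2.** Part (i). The $A_{ik}$ are independent and subgaussian before our conditioning, and $n=o(N)$. So w.h.p. all unit $d\in E$ satisfy
$$\sum_i\|A_id\|\ge cN,\qquad\sum_i\|A_id\|^2\le CN.\tag{4.1}$$
The second inequality is the usual operator norm bound. For the first, each term has mean at least $c$, and symmetrization and contraction [15] bound the expected uniform deviation by $C\sqrt{nN}$.

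Fix $\varepsilon>0$ and put $h=\eta N^{-1/m}$. Let $\mathcal I$ be the set of $i$ such that $\|y_i\|\le r$ and $\|y_i-y_j\|\ge h$ for all $j\ne i$. Since $q$ is bounded, the expected number of indices outside $\mathcal I$ is at most $CN(r^{-2}+\eta^m)$. Take $r$ large and $\eta$ small. By Markov's inequality, (4.1) and Cauchy–Schwarz, with probability at least $1-\varepsilon-o(1)$,
$$\sum_{i\in\mathcal I}\|A_id\|\ge cN/2\qquad\text{for all unit }d\in E.$$

Let $\phi_0(y)=C_2\sqrt{1+\|y\|^2}+C_3\bar\theta^Ty$, where $\bar\theta$ is interior to $\mathcal P$. Choose $C_2$ so that $\nabla^2\phi_0\succeq\mathrm{Id}$ on the ball of radius $r+1$. Then choose $C_3$ so that the unit ball around every gradient of $\phi_0$ lies in $\mathcal P$. Put $f_i^0=\nabla\phi_0(y_i)$. For $i\in\mathcal I$ and all $j$, strong convexity within distance $h$ of $y_i$, and convexity beyond it, give
$$\phi_0(y_j)\ge\phi_0(y_i)+(y_j-y_i)^Tf_i^0+\tfrac h2\|y_j-y_i\|.$$
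We may therefore change each $f_i^0$, $i\in\mathcal I$, by any vector of length at most $h/2$. The resulting $f$ is still in $\mathcal C^{\rm ut}$, as witnessed by $\phi=\max_i\{\phi_0(y_i)+f_i^T(\cdot-y_i)\}$.

Given $d$, make each change in the direction of $A_id$. Then
$$\langle Tf,d\rangle\ge chN/4-\|Tf^0\|.$$
Lemma 2.2(ii) gives $\mathbb E\|Tf^0\|^2\le C(r)nN$, and $\sqrt{nN}=o(hN)$ by hypothesis. So the right side is positive w.h.p., and Lemma 2.1 applies.

Part (ii). By Lemmas 2.1 and 2.3, it suffices to show that $\delta(\mathcal C^{\rm ut})$ is of order at most $N^{1-2/m}$ in probability when $m\ge3$, and at most $\ell^4$ when $m=2$.

Put $(\sigma,k_*)=(1,N^{1/4})$ in the first case and $(\sigma,k_*)=(\ell^{-1/2},\ell^2)$ in the second. Partition $\mathbb R^m$ into cubes $Q$ of side $\sigma$ with centers $z_Q$, and let $k_Q=N\sigma^m\sup_Qq$. Call $Q$ *heavy* if $k_Q\ge k_*$. At most $C(\sqrt\ell/\sigma)^m$ cubes meet the support of $\mu$. So the number $N_0$ of points outside the heavy cubes has mean at most $Ck_*(\sqrt\ell/\sigma)^m$, which is within the required bound.

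Let $Q'=Q+C_4\sigma e$, where $C_4=2\sqrt m/\kappa$. These translates are disjoint. If $f\in\mathcal C^{\rm ut}$, $y_i\in Q$ and $y_j\in Q'$, then $(f_j-f_i)^T(y_j-y_i)\ge0$. This implies
$$(C_4+\sqrt m)\|f_j\|\ge(C_4\kappa-\sqrt m)\|f_i\|.$$
Let $M_Q=\max_{y_i\in Q}\|f_i\|$, and let $N_{Q'}$ be the number of points in $Q'$. We have shown that $\sum_QM_Q^2N_{Q'}\le C\|f\|^2$.

The vectors $f_i$ with $y_i\in Q$ are subgradients of an $M_Q$-Lipschitz convex function, namely the maximum of the corresponding supporting affine functions. So they contribute at most $M_QW_Q$ to $\langle g,f\rangle$. By Cauchy–Schwarz,
$$\delta(\mathcal C^{\rm ut})\le C\Big(N_0+\sum_{Q\text{ heavy}}\mathbb E_gW_Q^2/N_{Q'}\Big).\tag{4.2}$$

A heavy cube contains a point with $I\le\ell$, so $Q'$ lies in the support of $\mu$. Since $\|\nabla I(y)\|\le2\|y\|$, we have
$$N\mu(Q')\ge ck_Qe^{-C\sigma(1+\|z_Q\|)}.$$
By Chernoff's inequality, w.h.p. $N_{Q'}\ge N\mu(Q')/2$ for all heavy cubes. Substitute this in (4.2) and apply Lemma 4.1.

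For $m\ge3$ we have $k_Q\le CNe^{-c\|z_Q\|^2}$, so the resulting sum has mean at most
$$C\sum_Qk_Q^{1-2/m}e^{C\|z_Q\|}\le CN^{1-2/m}.$$
For $m=2$ it has $O(\ell^2)$ terms, each of mean $O(\ell^2)$. Markov's inequality finishes the proof. ∎

## 5 Conclusion

For sampled budget allocation with independent identical projects, under Assumption 2.1, we located the point at which the feasible set changes from the benchmark alone to a set with a Slater point. For positive linear dominance the threshold is sharp and polylogarithmic in the sample size, and it depends on the rewards only through $|\Omega|$. Above it, the Slater hypothesis of the exact penalty method of [16] holds with high probability, although the true problem has no Slater point. With three or more criteria, the linear program of [2] continues to return the true feasible set until the number of projects is a power of the sample size.

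The results are asymptotic and concern exact feasibility. They do not measure the size of the spurious improvement. The value of $c_m$, the order of the utility threshold for $m=2$, and the case of a growing number of criteria remain open.

## 6 Appendix

**Proof of Lemma 2.2:** We use the classical tilting argument [21]. The function $\Lambda^*$ is smooth near $0$, its value and gradient vanish there, and $\nabla^2\Lambda^*(0)=\mathrm{Id}$. Since $y/\sqrt n\to0$ uniformly on $\mathbb B$, the statements about the derivatives of $I$ follow.

Let $p$ be the density of $A_{11}$. Choose $\tau$ with $\nabla\Lambda(\tau)=y/\sqrt n$, so that $\tau\to0$, and put $p_\tau(z)=p(z)e^{\tau^Tz-\Lambda(\tau)}$. These densities have a common Gaussian upper bound and converge to $p$. Their characteristic functions are therefore bounded in $L^2$, and their moduli stay uniformly below one outside any neighborhood of $0$.

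Let $q_{k,\tau}$ be the density of the centered sum of $k$ independent variables with density $p_\tau$, divided by $\sqrt k$. By the preceding bounds, the Fourier proof of the local limit theorem is uniform in $\tau$. So $q_{k,\tau}$ tends uniformly to the standard normal density as $k\to\infty$ and $\tau\to0$. The density of $y_i$ at $y$ equals $e^{-I(y)}q_{n,\tau}(0)$, which proves (i).

Given $y_i=y$, the law of any $k\le\lceil n/2\rceil$ columns $z_1,\dots,z_k$ of $A_i$ has density
$$\Big(\frac n{n-k}\Big)^{m/2}\,\frac{q_{n-k,\tau}\big(-(n-k)^{-1/2}\sum_j(z_j-\nabla\Lambda(\tau))\big)}{q_{n,\tau}(0)}$$
with respect to $p_\tau^{\otimes k}$. This density is uniformly bounded, and for $k=2$ it tends to one pointwise.

Exchangeability gives the zero mean and the covariance formula, with
$$\Sigma_y=\tfrac12\mathbb E[(A_{i1}-A_{i2})(A_{i1}-A_{i2})^T\mid y_i=y].$$
The case $k=2$ shows that $\Sigma_y\to\mathrm{Id}$. Finally, if $\sum_kb_k=0$, then $\sum_kb_k^TA_{ik}=\sum_kb_k^T(A_{ik}-\nabla\Lambda(\tau))$. Split this sum into two halves. Each half is subgaussian under the product law, and hence under the conditional law, since the density above is bounded. ∎

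**Proof of Lemma 2.3:** Given $\mathbf y$, Lemma 2.2(ii) bounds the subgaussian increments of $\langle Tf,d\rangle$ on the unit balls by $C(\|f-f'\|+\|d-d'\|)$. For fixed $h$, it bounds those of $\langle h,Tf\rangle$ by $C\|h\|\|f-f'\|$. Both upper bounds follow from (F3) and Markov's inequality.

For the lower bound, let $k=\lfloor n/2\rfloor$ and $D_{is}=(A_{i,2s-1}-A_{i,2s})/\sqrt2$ for $s\le k$. Put $V_s(f)=\sum_iD_{is}^Tf_i$. Then
$$\|Tf\|\ge k^{-1/2}\sum_s|V_s(f)|.$$
By Bernstein's inequality and a net in $\mathbb R^m$, with probability at least $1-CNe^{-cn}-o(1)$, all $i$ and all unit $\theta\in\mathbb R^m$ satisfy
$$\sum_s|D_{is}^T\theta|\ge ck,\qquad\sum_s\|D_{is}\|^2\le Ck.$$

Swapping two projects within a scenario preserves both $\mathbf y$ and the distribution. We may therefore condition on $\mathbf y$ and on the $D_{is}$ up to sign, and the signs are then independent and uniform. Khintchine's and Minkowski's inequalities give
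$$\mathbb E\sum_s|V_s(f)|\ge c\sum_s\Big(\sum_i(D_{is}^Tf_i)^2\Big)^{1/2}\ge c\Big(\sum_i\Big(\sum_s|D_{is}^Tf_i|\Big)^2\Big)^{1/2}\ge ck\|f\|.$$
By symmetrization in $s$ and the contraction principle [15], the expected largest shortfall of $\sum_s|V_s(f)|$ below its mean, over $f\in\mathcal C$ with $\|f\|\le1$, is at most $2\,\mathbb E\sup_f\sum_sV_s(f)$. The last process has subgaussian increments at most $C\sqrt k\|f-f'\|$. So (F3) bounds this quantity by $C\sqrt{k\delta}$, and Markov's inequality completes the proof. ∎

**Proof of Lemma 4.1:** After rescaling, $Q=[0,1]^m$ and $Nq\le k$ on $Q$. It suffices to treat the first coordinate, so we let the $g_i$ be scalar. Put $h=k^{-1/m}$, and let $e_1$ be the first coordinate vector. By convexity, for $y_i\in Q$,
$$g_if_{i1}\le F_\phi(y_i,g_i),\qquad F_\phi(y,g)=1_Q(y)\,|g|\,\frac{\phi(y+h\,\mathrm{sign}(g)e_1)-\phi(y)}h.$$
Second differences of $\phi$ are nonnegative, so
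$$\mathbb E\sum_iF_\phi(y_i,g_i)\le\frac{Ck}h\int_Q[\phi(y+he_1)+\phi(y-he_1)-2\phi(y)]\,dy\le Ckh .$$

We bound the centered sum by chaining. The 1-Lipschitz convex functions vanishing at $0$ have $\epsilon$-nets of logarithmic size $C\epsilon^{-m/2}$ in the uniform norm on $Q^+=[-1,2]^m$ [4]. Suppose that two of them satisfy $|\phi-\psi|\le\epsilon$ on $Q^+$. On each line parallel to $e_1$, the derivative of $\phi-\psi$ is bounded by $2$ and has variation at most $4$. Integration by parts, as in [6], gives
$$\int_{Q^+}(\partial_1(\phi-\psi))^2\le C\epsilon.$$
Consequently, for integers $j\ge2$,
$$\sum_i\mathbb E|F_\phi-F_\psi|^j(y_i,g_i)\le Ck\epsilon\,(2\epsilon/h)^{j-2}\,\mathbb E|g|^j .$$
By Bernstein's inequality, the largest centered increment between consecutive dyadic nets at scale $\epsilon$ has $L^2$ norm at most
$$C\big(\sqrt k\,\epsilon^{1/2-m/4}+\epsilon^{1-m/2}/h\big).$$

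Start the chain at $\phi=0$ and stop at $\epsilon\approx h^2$. For $m\ge3$ these terms grow geometrically and sum to $O(kh)$. For $m=2$ there are $O(\log k)$ terms, each of size $O(kh)$. The remainder is bounded by $Ch\sum_i|g_i|1_Q(y_i)$ plus its mean, which has $L^2$ norm $O(kh)$. Since $kh=k^{1-1/m}$, the lemma follows. ∎
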